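\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{policy}{Policy}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\vx}{\bs{x}}
\newcommand{\vy}{\bs{y}}
\newcommand{\vu}{\bs{u}}
\newcommand{\vv}{\bs{v}}
\newcommand{\vw}{\bs{w}}
\newcommand{\vq}{\bs{q}}
\newcommand{\one}{\bs{1}}
\newcommand{\mA}{\bs{A}}
\newcommand{\mB}{\bs{B}}
\newcommand{\mI}{\bs{I}}
\newcommand{\mP}{\bs{P}}
\newcommand{\mV}{\bs{V}}
\newcommand{\mL}{\bs{\Lambda}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nc}{\mathrm{nc}}
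\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{\bf Learning Whom to Nudge from Binary Choices:\\ Sample Complexity in Noisy Friedkin--Johnsen Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long it takes to learn whom to nudge when the social network is unknown and only binary choices are recorded. We use the repeated-decision model of Ravazzi, Breschi, Frasca, Dabbene and Tanelli, with $n$ agents, a budget $\beta\ge1$ per round, and a cost made of missed adoptions and quadratic effort. Susceptibilities are bounded away from one. Individual random factors are bounded and independent, with known variances bounded away from zero.

Suppose first that imitation pauses in a constant fraction of rounds, at unobserved times, that there are no self-loops, and that the mean susceptibility is bounded away from zero. We prove that $O(\beta^2\eps^{-2}\log^3(2/\eps)\log n)$ rounds, with at most one agent nudged per round, suffice to predict within $\eps$ the effect of every feasible constant policy on every agent. They therefore suffice to find a policy whose per-capita cost is within $\eps$ of optimal. The network may be arbitrarily dense, provided $n\gtrsim\beta\eps^{-1}\log(2/\eps)$. With at most $d$ neighbors per agent and $n\gtrsim d/\eps$, $O(d^2\eps^{-2}\log n)$ rounds suffice for any budget. Conversely, for $d\ge2$ and small $\eps$, $\beta/n$ and effort weight, every adaptive learner needs $\Omega(\min\{\beta,d\}^2\eps^{-2}\log(n/\beta))$ rounds. Without the three additional conditions, a near-optimal policy can still be learned in $O(\beta^2\eps^{-6}\log^4(2\beta/\eps)\log n)$ rounds. In contrast, learning such a policy can take $\Omega(\sqrt n/\beta)$ rounds if there are no random factors, and predicting individual effects can take $\Omega(n/\beta)$ rounds if imitation never pauses.
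\end{abstract}

\section{Introduction}\label{sec:intro}
A city that wants its residents to commute by shared bike can afford discounts for only a few of them. Its records show who took a bike each morning. They do not show how close anyone came to deciding otherwise, or whose example each resident follows. Yet a discount is worth most when it goes to someone whom many others imitate.

Ravazzi et al.~\cite{source} formalize this situation by extending the Friedkin--Johnsen model \cite{FJ}. Hidden inclinations are perturbed by individual random factors, imitation acts only in some rounds, and a policymaker with a limited budget sees only binary choices. They establish ergodicity under constant inputs and design personalized policies, which outperform a uniform allocation in their simulations. These policies take the influence matrix and the individual parameters as known.

This leaves open whether the right personalization can be found from the choices themselves, and how long that takes. Two counts suggest a long wait in a population of $n$ agents. A round yields $n$ bits, whereas a directed graph takes about $n^2$ bits to describe. Moreover, with a budget $\beta$, it takes order $n/\beta$ rounds to give each agent a single nudge of constant size.

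\paragraph*{Contribution}
We show that, for fixed budget and accuracy, the time needed grows only logarithmically with the population. All our upper bounds require admissible nudges of constant size, susceptibilities bounded away from one, and nondegenerate random factors (Assumptions~\ref{ass:basic} and~\ref{ass:noise}). Cost means weighted missed adoptions plus quadratic effort, per capita. We prove four results.

\begin{itemize}
\item[$(i)$] Under time-scale separation (Assumption~\ref{ass:sep}), the powers of the mean influence matrix can be estimated entrywise from one binary trajectory, with no sparsity or symmetry assumption (Theorem~\ref{thm:id}). If $n\gtrsim\beta\eps^{-1}\log(2/\eps)$, then $O(\beta^2\eps^{-2}\log^3(2/\eps)\log n)$ rounds give $\eps$-accurate predictions for all agents and all feasible constant policies, and hence an $\eps$-optimal policy. If agents have at most $d$ neighbors and $n\gtrsim d/\eps$, then $O(d^2\eps^{-2}\log n)$ rounds suffice (Theorem~\ref{thm:main}).
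\item[$(ii)$] Without Assumption~\ref{ass:sep}, and for every $n$, an adaptive method finds an $\eps$-optimal policy in $O(\beta^2\eps^{-6}\log^4(2\beta/\eps)\log n)$ rounds (Theorem~\ref{thm:adaptive}).
\item[$(iii)$] For $d\ge2$ and small $\eps$, $\beta/n$ and effort weight, every learner needs $\Omega(\min\{\beta,d\}^2\eps^{-2}\log(n/\beta))$ rounds in the worst case (Theorem~\ref{thm:lower}). Where both bounds apply and $\beta\le n^{0.99}$, the bounds in $(i)$ are thus optimal up to the factor $\log^3(2/\eps)$, and up to a constant if $d\le\beta$.
\item[$(iv)$] Both random ingredients of the dynamics in \cite{source} are needed. Without random factors, finding a good policy can take $\Omega(\sqrt n/\beta)$ rounds. If imitation acts in every round, predicting individual effects can take $\Omega(n/\beta)$ rounds (Theorem~\ref{thm:need}).
\end{itemize}

The mechanism behind $(i)$ is the following. In a round without imitation, the unpredictable part of an agent's update is its own random factor. Such a round is therefore a randomized experiment on the entire population, and it costs nothing. The policymaker does not know when these rounds occur. However, a randomized nudge is still visible in its recipient one round later exactly when that round had no imitation. A single nudged agent, which we call a \emph{sentinel}, thus allows the policymaker to average over these experiments.

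\paragraph*{Outline}
Section~\ref{sec:model} states the learning problem. Section~\ref{sec:id} develops the sentinel estimator, and Section~\ref{sec:constant} turns it into a policy. Section~\ref{sec:adaptive} removes time-scale separation. The lower bounds are in Section~\ref{sec:limits}, and Section~\ref{sec:end} lists what remains open.

\paragraph*{Notation and useful facts}
Vectors and matrices are in boldface, $\one$ is the all-ones vector, and $\bs e_j$ is the $j$th coordinate vector. We write $\|\vu\|_{\bs R}^2=\vu^\top\bs R\vu$. For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry and $\|\cdot\|_\infty$ is the largest absolute row sum. The letters $C$ and $c$ denote positive constants that may change from line to line and depend only on the number $\kappa$ introduced below.

We use the Azuma--Hoeffding inequality \cite{Hoeffding}: if $\xi_1,\dots,\xi_M\in[-a,a]$ are adapted to a filtration $(\mathcal F_s)$, then with probability at least $1-\delta$,
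\begin{equation}\label{eq:azuma}
\Big|\frac1M\sum_{s=1}^M\big(\xi_s-\E[\xi_s\mid\mathcal F_{s-1}]\big)\Big|\le a\sqrt{\frac{2\log(2/\delta)}{M}}.
\end{equation}
For the Kullback--Leibler divergence $D$ we use the chain rule, the bound $D\le\chi^2$, Pinsker's inequality $|\PP(\mathcal E)-\PP'(\mathcal E)|\le\sqrt{D(\PP\|\PP')/2}$, and, for bounded $X$,
\begin{equation}\label{eq:DV}
\E_{\PP}[X]\le D(\PP\|\PP')+\log\E_{\PP'}[e^X].
\end{equation}
See \cite{BLM,Tsybakov} for these facts.

\section{A learning problem for repetitive decision-making scenarios}\label{sec:model}
Let $\V=\{1,\dots,n\}$, $n\ge3$, be the set of agents, and let $\mP$ be a row-stochastic influence matrix. The \emph{neighbors} of $v$ are the agents $w$ with $P_{vw}>0$. Each agent has a susceptibility $\lambda_v\in[0,1]$ and a bias $\eta^0_v$. We put $\mL=\diag(\lambda_v)$, $b_v=1-\lambda_v$ and $\mB=\mI-\mL$. As in \cite{source}, the hidden inclinations start from some $\vx(0)\in[0,1]^n$ and obey
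\begin{equation}\label{eq:dyn}
\vx(t+1)=\mL\mP(t)\vx(t)+\mB\big(\bs\eta^0+\bs\eta^{\nc}(t)+\vu(t)\big),\qquad
\mP(t)=\begin{cases}\mP&\text{w.p. }\alpha,\\ \mI&\text{w.p. }1-\alpha.\end{cases}
\end{equation}
We call round $t$ \emph{quiet} when the second alternative occurs. The sequences $\mP(t)$ and $\bs\eta^{\nc}(t)$ are i.i.d.\ and independent of each other, and $\E[\bs\eta^{\nc}(t)]=\bs0$.

Given $\vx(t)$ and the past, the choices $y_v(t)\in\{0,1\}$ are independent, with means $x_v(t)$. After seeing $\vy(t)$, and before $\mP(t)$ and $\bs\eta^{\nc}(t)$ are drawn, the policymaker selects $\vu(t)$ in
\[
\U=\{\vu:\ 0\le u_v\le\bar u_v\ \ \forall v\in\V,\quad \one^\top\vu\le\beta\},\qquad 1\le\beta\le n .
\]
Our assumptions involve a single known number $\kappa\in(0,1/2)$.

\begin{assumption}[Admissibility and stubbornness]\label{ass:basic}
For every $v$, we have $\bar u_v\ge\kappa$, $\lambda_v\le1-\kappa$, and $\eta_v^0+\eta_v^{\nc}(t)\in[0,1-\bar u_v]$ almost surely.
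\end{assumption}

This keeps $\vx(t)$ in $[0,1]^n$ and makes the memory of the system fade at a rate that does not depend on $n$.

\begin{assumption}[Random factors]\label{ass:noise}
The components of $\bs\eta^{\nc}(t)$ are independent, with known variances $\sigma_v^2\ge\kappa^2$.
\end{assumption}

\begin{assumption}[Time-scale separation]\label{ass:sep}
We have $\alpha\le1-\kappa$. Moreover, $P_{vv}=0$ for every $v$, and $\frac1n\sum_v\lambda_v\ge\kappa$.
\end{assumption}

The first condition says that quiet rounds are frequent. The other two ensure that, for a typical agent, a quiet round differs from a round of imitation.

Define
\[
\mA=\mL\big((1-\alpha)\mI+\alpha\mP\big),\qquad \mV=(\mI-\mA)^{-1}\mB .
\]
Under Assumption~\ref{ass:basic}, $\mA$ is nonnegative and $\|\mA\|_\infty\le1-\kappa$. Since $(\mI-\mA)\one=\mB\one$, the matrix $\mV$ is row-stochastic. For every $L\ge0$,
\begin{equation}\label{eq:series}
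\mV=\sum_{l=0}^{L}\mA^l\mB+\mA^{L+1}\mV,\qquad \|\mA^{L+1}\mV\|_\infty\le e^{-\kappa L}.
\end{equation}
A constant input $\vu$ raises the long-run acceptance probabilities by $\mV\vu$.

We use the stage cost $\|\one-\vy(t)\|^2_{\bs Q}+\|\vu(t)\|^2_{\bs R}$ of \cite{source}, with $\bs R\succeq0$ and a \emph{diagonal} weight $\bs Q=\diag(\vq)$, $\vq\in[0,1]^n$. This includes the choice $\bs Q=\mI$, $\bs R=r\mI$ made in the simulations there. Set
\[
J(\vu)=\frac1n\Big(\vq^\top\big(\one-\mV(\bs\eta^0+\vu)\big)+\|\vu\|_{\bs R}^2\Big)
=J(\bs0)-\bs\pi^\top\vu+\frac1n\|\vu\|^2_{\bs R},\qquad \bs\pi=\frac1n\mV^\top\vq,
\]
and $J^\star=\min_{\U}J$. This is the per-capita cost of the model-based constant policy of \cite{source}. No causal policy improves on it in the long run.

\begin{proposition}[Benchmark]\label{prop:bench}
Under Assumption~\ref{ass:basic}, every causal policy with values in $\U$, even one that knows the model and observes $\vx(t)$, satisfies
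\[
\frac1{nN}\sum_{t=0}^{N-1}\E\big[\|\one-\vy(t)\|^2_{\bs Q}+\|\vu(t)\|^2_{\bs R}\big]\ge J^\star-\frac1{\kappa N}.
\]
For a constant input $\vu$, the left-hand side is within $1/(\kappa N)$ of $J(\vu)$.
\end{proposition}
\begin{proof}
The means $\bs\mu(t)=\E[\vx(t)]$ satisfy $\bs\mu(t+1)=\mA\bs\mu(t)+\mB(\bs\eta^0+\E[\vu(t)])$. Let $\tilde{\bs\mu}$ and $\tilde{\vu}\in\U$ be the averages of $\bs\mu(t)$ and $\E[\vu(t)]$ over $t<N$. Summing the recursion gives
\[
\tilde{\bs\mu}=\mV(\bs\eta^0+\tilde{\vu})+(\mI-\mA)^{-1}\big(\bs\mu(0)-\bs\mu(N)\big)/N,
\]
and the entries of the last term are at most $1/(\kappa N)$ in modulus. Since choices are binary, $\|\one-\vy(t)\|_{\bs Q}^2=\vq^\top(\one-\vy(t))$. By Jensen's inequality, the average effort is at least $\|\tilde{\vu}\|^2_{\bs R}$, with equality for a constant input.
\end{proof}

\begin{definition}[Learning goals]
A \emph{learner of length $T$} observes $\vy(0),\dots,\vy(T-1)$ and applies inputs in $\U$, which may be adaptive and randomized. It knows $\kappa$, $\U$, $\bs Q$, $\bs R$ and the variances. It does not know $\mP$, $\mL$, $\alpha$, $\bs\eta^0$, the inclinations, or which rounds are quiet. An output $\hat{\vu}\in\U$ is \emph{$\eps$-optimal} if $J(\hat{\vu})\le J^\star+\eps$. An output $\hat{\mV}$ is an \emph{$\eps$-predictor} if
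\[
\max_{\vu\in\U}\|(\hat{\mV}-\mV)\vu\|_\infty\le\eps .
\]
\end{definition}

\subsection{Novelty and relation to prior works}
The reconstruction of influence networks from opinions is surveyed in \cite{RDLP}. The methods of \cite{RHLD,WSL} use real-valued opinions, through covariance relations or through steady states induced by stubborn agents. Centrality rankings are inferred from real-valued graph signals in \cite{RS}. On the control side, \cite{Paul} learns unknown susceptibilities when the network is known and the opinions are observed.

The closest work on learning whom to treat is that of Wang, Bastani, Bastani and Ren~\cite{WBBR}. They prove cumulative regret bounds for a static linear model in which each outcome depends on few treatments and everyone can be treated in every round. Here, $\mV$ may be dense, effects carry over in time, and the budget can prevent most agents from ever being treated. We measure the quality of the final policy, so the two sets of bounds are not directly comparable. An additive tolerance of $\eps n$ adoptions is also used in \cite{EEMR}, where seeds for a cascade are chosen after querying the network.

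Entrywise rates of order $\sqrt{\log n/T}$ are known for fully observed autoregressions, with constants that involve the inverse state covariance \cite{HLL}. Logarithmically many observations also suffice for fully observed dense systems with a symmetric matrix \cite{VLV}. Noisy observations are treated under sparsity in \cite{DC,LW}. Theorem~\ref{thm:id} allows a dense nonsymmetric matrix, binary observations and hidden switching at the same time. The switching matters, because it is a shock common to all agents and so correlates their innovations.

Several ideas are borrowed. Exogenous noise and lagged variables are classical instruments \cite{SS}. Signed weights that use a randomized instrument to recover the moments of an unobserved subpopulation appear in \cite{Abadie}, and our sentinel weight plays this role for quiet rounds. Section~\ref{sec:adaptive} starts from the standard basic inequality for $\ell_1$-constrained regression, as used with noisy covariates in \cite{LW}. The lower bounds follow the methods of Fano, Assouad and Le Cam \cite{Tsybakov}. To our knowledge, the sentinel design, the screening argument of Lemma~\ref{lem:screen}, and the resulting bounds for nudging are new.

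\subsection{Illustrative scenarios}
Suppose first that a large population follows a few unidentified role models, and that only a handful of discounts is available. A uniform allocation changes the adoption rate by $O(\beta/n)$, while a well-targeted one changes it by a constant. For fixed $\beta$ and $\eps$, our learners find a well-targeted allocation in $O(\log n)$ rounds.

Suppose next that everyone listens to a few friends and that a fixed share of the population can be subsidized. The bound in terms of $d$ then applies, and $O(\log n)$ rounds again suffice.

Finally, if the budget is small and nobody is influential, no policy changes the adoption rate by much, and $\eps$-optimality is a weak requirement. Prediction remains demanding on every network, because $V_{vv}\ge\kappa$. An $\eps$-predictor must say how each resident would respond to a discount, including the residents who have never received one.

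\section{Identification from quiet rounds}\label{sec:id}
Assumptions~\ref{ass:basic}--\ref{ass:sep} hold throughout this section. Fix integers $L,M\ge1$ and split a single trajectory into $M$ consecutive blocks of $L+4$ rounds. Within each block, rounds are numbered $0,\dots,L+3$. The system is never reset.

\begin{policy}[Sentinel policy]\label{pol:sentinel}
In each block, draw two uniformly random agents $k_1,k_2$ and two fair bits $\chi_1,\chi_2$, all independently. Apply
\[
\vu(0)=\kappa\chi_1\bs e_{k_1},\qquad \vu(1)=\kappa\chi_2\bs e_{k_2},
\]
and no input in the other rounds. Assign to the block the weight
\[
\psi=(2\chi_1-1)(2\chi_2-1)\,y_{k_1}(2)\,y_{k_2}(3).
\]
\end{policy}

A \emph{monomial} is the constant $1$, a single choice $y_i(t)$, or a product $y_i(t)y_j(t')$ with $t\ne t'$, where the times lie in $\{1,\dots,L+3\}$. Let $\QQ_{\bs z}$ be the law of a block that starts at $\bs z$, receives no input, and has rounds $1$ and $2$ forced to be quiet. We write $\QQ_{\bs z}[F]$ for expectation under this law.

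\begin{lemma}[Sentinels select quiet rounds]\label{lem:sentinel}
For every $\bs z\in[0,1]^n$ and every monomial $F$,
\[
\big|\E[\psi F\mid\vx(0)=\bs z]-\gamma\,\QQ_{\bs z}[F]\big|\le\frac8n,\qquad\text{where}\quad
\gamma=\Big(\frac{\kappa(1-\alpha)}{2n}\sum_v\lambda_vb_v\Big)^2\ge\frac{\kappa^8}{4}.
\]
\end{lemma}
\begin{proof}
Condition on all the matrices $\mP(t)$ and random factors of the block, and let $\vx^\circ$ be the corresponding trajectory without input. By linearity,
\[
\vx(t)=\vx^\circ(t)+\chi_1\bs\Delta^1(t)+\chi_2\bs\Delta^2(t),\qquad \bs\Delta^a(t)=\kappa\,\bs\Phi^a(t)\bs e_{k_a},
\]
where $\bs\Phi^a(t)=\bs0$ for $t<a$, $\bs\Phi^a(a)=\mB$, and $\bs\Phi^a(t+1)=\mL\mP(t)\bs\Phi^a(t)$ for $t\ge a$. These matrices are nonnegative, with row sums at most one. Hence, if $i$ is a fixed agent or the other sentinel, averaging over $k_a$ gives
\begin{equation}\label{eq:leak}
\E\big|\Delta^a_i(t)\big|\le1/n .
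\end{equation}

The product $y_{k_1}(2)y_{k_2}(3)F$ has at most four factors. Since $F$ contains at most one factor at each time, their agent--time pairs are distinct except with probability at most $2/n$. When the pairs are distinct, conditional independence allows us to replace each choice by its inclination. Making this replacement in all cases changes $\E[\psi F]$ by at most $2/n$.

Next, delete the contribution of the other sentinel's nudge from each factor $x_{k_a}(a+1)$, and delete both contributions from the factors of $F$. All factors remain in $[0,1]$, since they are inclinations under admissible inputs. There are at most six deletions, so by \eqref{eq:leak} the expectation changes by at most $6/n$. What remains is
\[
F(\vx^\circ)\prod_{a=1}^2(2\chi_a-1)\big(x^\circ_{k_a}(a+1)+\chi_a\Delta^a_{k_a}(a+1)\big),
\]
where $F(\vx^\circ)$ is $F$ with the choices replaced by the entries of $\vx^\circ$. The two terms of the product are conditionally independent. The average of the $a$th term over $\chi_a$ is
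\[
\tfrac12\Delta^a_{k_a}(a+1)=\tfrac\kappa2\,\lambda_{k_a}\,P(a)_{k_ak_a}\,b_{k_a}.
\]
As $\mP$ has zero diagonal, $P(a)_{k_ak_a}$ is the indicator that round $a$ is quiet. Averaging over $k_1,k_2$ and then removing the conditioning gives $\gamma\QQ_{\bs z}[F]$. The bound on $\gamma$ follows from Assumptions~\ref{ass:basic} and~\ref{ass:sep}.
\end{proof}

The next lemma shows that the selected moments determine the dynamics stably. It involves only choices made at different times. This is needed because $y_j(t)^2=y_j(t)$, so the variance of an inclination cannot be read from a single choice.

\begin{lemma}[Quiet-round identities]\label{lem:identities}
Let $\QQ$ be any mixture of the laws $\QQ_{\bs z}$. For $t\neq t'$ put $c_{ij}(t,t')=\Cov_{\QQ}(y_i(t),y_j(t'))$, and define
\begin{equation}\label{eq:f}
f_j(\ell)=\big|\ell\,c_{jj}(2,1)-c_{jj}(3,1)\big|+\big|\ell\,c_{jj}(3,1)+\ell(1-\ell)^2\sigma_j^2-c_{jj}(3,2)\big| .
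\end{equation}
Then the following hold for all $i,j\in\V$.
\begin{enumerate}
\item For $1\le l\le L$, \ $c_{ij}(3+l,3)-\lambda_j\,c_{ij}(3+l,2)=b_j^2\sigma_j^2\,(\mA^l)_{ij}$.
\item $f_j(\lambda_j)=0$, and $f_j(\ell)\ge\frac14\kappa^6|\ell-\lambda_j|$ for all $\ell\in[0,1-\kappa]$.
\end{enumerate}
\end{lemma}
\begin{proof}
At different times, choices and inclinations have the same covariances. Under $\QQ$,
\begin{equation}\label{eq:quiet}
x_j(t+1)-\lambda_jx_j(t)=b_j\big(\eta^0_j+\eta^{\nc}_j(t)\big),\qquad t=1,2 .
\end{equation}
The left-hand side in claim 1 is therefore $b_j\Cov(x_i(3+l),\eta_j^{\nc}(2))$. Given the history up to time $3$, the mean of $\vx(3+l)$ is $\mA^l\vx(3)$ plus a constant. Moreover, $\Cov(\vx(3),\eta_j^{\nc}(2))=b_j\sigma_j^2\bs e_j$. This proves claim 1.

For claim 2, drop the index $j$ and let $\omega=\Var(x(1))$. The fresh random factor of round $0$ gives $\omega\ge b^2\sigma^2\ge\kappa^4$. By \eqref{eq:quiet},
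\begin{equation}\label{eq:auto}
c(2,1)=\lambda\omega,\qquad c(3,1)=\lambda^2\omega,\qquad c(3,2)=\lambda^3\omega+\lambda(1-\lambda)^2\sigma^2 .
\end{equation}
Substitution gives
\[
f(\ell)=|\ell-\lambda|\,\big(\lambda\omega+|\lambda^2\omega+\sigma^2g|\big),\qquad
g=(1-\ell)^2-\lambda(2-\ell-\lambda)\ge\kappa^2-2\lambda .
\]
If $\lambda\ge\kappa^2/4$, then $\lambda\omega\ge\kappa^6/4$. Otherwise $\sigma^2g\ge\kappa^4/2$. The claim follows in both cases.
\end{proof}

These identities suggest the estimator. Let $\psi_s$ and $F_s$ be the values of $\psi$ and $F$ in block $s$, and set
\[
\hat\E[F]=\frac{\sum_s\psi_sF_s}{\sum_s\psi_s},\qquad
\hat c_{ij}(t,t')=\hat\E[y_i(t)y_j(t')]-\hat\E[y_i(t)]\,\hat\E[y_j(t')],
\]
with $\hat\E[F]=0$ if the denominator vanishes. Let $\hat f_j$ be \eqref{eq:f} with $\hat c$ in place of $c$, and let $\hat\lambda_j$ minimize $\hat f_j$ on $[0,1-\kappa]$. Finally, put $\hat{\mB}=\diag(1-\hat\lambda_j)$ and
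\begin{equation}\label{eq:Ahat}
(\hat{\mA}_l)_{ij}=\frac{\hat c_{ij}(3+l,3)-\hat\lambda_j\,\hat c_{ij}(3+l,2)}{(1-\hat\lambda_j)^2\sigma_j^2},\qquad 1\le l\le L .
\end{equation}

\begin{theorem}[Entrywise identification]\label{thm:id}
Let Assumptions~\ref{ass:basic}--\ref{ass:sep} hold, let $\delta\in(0,1/2)$, and put
\[
\rho=\sqrt{\frac{\log(nL/\delta)}{M}}+\frac1n .
\]
There are constants $c,C$ such that, if $\rho\le c$, then under Policy~\ref{pol:sentinel}, with probability at least $1-\delta$,
\[
\|\hat{\mB}-\mB\|_{\max}\le C\rho\qquad\text{and}\qquad \max_{1\le l\le L}\|\hat{\mA}_l-\mA^l\|_{\max}\le C\rho .
\]
\end{theorem}
\begin{proof}
Let $\bs z_s$ be the state at the start of block $s$, and let $\QQ=\frac1M\sum_s\QQ_{\bs z_s}$. This mixture is random, but Lemma~\ref{lem:identities} applies to each of its realizations. Given $\bs z_s$ and all earlier blocks, the mean of $\psi_sF_s\in[-1,1]$ is described by Lemma~\ref{lem:sentinel}. There are at most $n^2(L+3)^2$ monomials. By \eqref{eq:azuma} and a union bound, with probability at least $1-\delta$,
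\[
\Big|\frac1M\sum_s\psi_sF_s-\gamma\,\QQ[F]\Big|\le C\rho\qquad\text{for every monomial }F .
\]
We work on this event. The case $F=1$ shows that $\frac1M\sum_s\psi_s$ is within $C\rho$ of $\gamma$, and so is at least $\gamma/2$ when $\rho\le c$. Hence $|\hat\E[F]-\QQ[F]|\le C\rho$ for all monomials, and every $\hat c_{ij}(t,t')$ is within $C\rho$ of $c_{ij}(t,t')$.

It follows that $|\hat f_j-f_j|\le C\rho$ on $[0,1-\kappa]$. Since $\hat f_j(\hat\lambda_j)\le\hat f_j(\lambda_j)$ and $f_j(\lambda_j)=0$, we get $f_j(\hat\lambda_j)\le C\rho$. Claim 2 of Lemma~\ref{lem:identities} then gives $|\hat\lambda_j-\lambda_j|\le C\rho$. The numerator and denominator of \eqref{eq:Ahat} are thus within $C\rho$ of their exact values, and both denominators are at least $\kappa^4$. Claim 1 completes the proof.
\end{proof}

\begin{remark}[Why each power is estimated separately]
An entrywise estimate of $\mA$ does not yield one of $\mA^2$. An agent may place tiny weights on many neighbors who all follow the same person. Formula \eqref{eq:Ahat} measures this indirect effect even when none of the tiny weights can be detected.
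\end{remark}

\section{Constant policy design with an unknown network}\label{sec:constant}
We now convert entrywise accuracy into a policy guarantee. This can be done either through the budget or through a known bound $d\le n-1$ on the number of neighbors. Put $L_\eps=\lceil\kappa^{-1}\log(4/\eps)\rceil$.

\begin{policy}[Learned constant policy]\label{pol:learned}
Run Policy~\ref{pol:sentinel} and form $\hat{\mV}$ in one of two ways.
\begin{itemize}
\item[(a)] Take $L=L_\eps$ and $\hat{\mV}=\big(\mI+\sum_{l=1}^L\hat{\mA}_l\big)\hat{\mB}$.
\item[(b)] Take $L=1$. Obtain $\tilde{\mA}$ from $\hat{\mA}_1$ by keeping the $d+1$ entries of largest modulus in each row and setting the others to zero. Put $\hat{\mV}=(\mI-\tilde{\mA})^{-1}\hat{\mB}$, or $\hat{\mV}=\bs0$ if the inverse does not exist.
\end{itemize}
With $\hat{\bs\pi}=\hat{\mV}^\top\vq/n$, apply from then on a solution of the convex quadratic program
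\begin{equation}\label{eq:QP}
\hat{\vu}\in\arg\min_{\vu\in\U}\Big\{-\hat{\bs\pi}^\top\vu+\frac1n\|\vu\|^2_{\bs R}\Big\}.
\end{equation}
\end{policy}

\begin{theorem}[Learning in logarithmically many rounds]\label{thm:main}
Let Assumptions~\ref{ass:basic}--\ref{ass:sep} hold, and let $\eps,\delta\in(0,1/2)$. There is a constant $C$ such that, in each of the following cases and for a suitable $M$, Policy~\ref{pol:learned} returns an $\eps$-predictor $\hat{\mV}$ and an $\eps$-optimal $\hat{\vu}$ with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] The number of neighbors is unrestricted and $n\ge C\beta\eps^{-1}\log(2/\eps)$. The number of learning rounds is
\[
T\le C\,\frac{\beta^2}{\eps^2}\,\log^3\!\Big(\frac2\eps\Big)\log\Big(\frac n\delta\Big).
\]
\item[(b)] Every agent has at most $d$ neighbors and $n\ge Cd/\eps$. For any budget, the number of learning rounds is
\[
T\le C\,\frac{d^2}{\eps^2}\,\log\Big(\frac n\delta\Big).
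\]
\end{itemize}
At most one agent is nudged in each learning round.
\end{theorem}
\begin{proof}
It suffices to show that $\hat{\mV}$ is an $\eps/2$-predictor on the event of Theorem~\ref{thm:id}. Indeed, we then have $|(\hat{\bs\pi}-\bs\pi)^\top\vu|\le\eps/2$ on $\U$, so any solution of \eqref{eq:QP} is $\eps$-optimal.

(a) The entries of $\hat{\mV}-\sum_{l=0}^L\mA^l\mB$ are at most $CL\rho$ in modulus. Every $\vu\in\U$ has $\|\vu\|_1\le\beta$ and $\|\vu\|_\infty\le1$, so \eqref{eq:series} gives
\[
\|(\hat{\mV}-\mV)\vu\|_\infty\le CL\rho\beta+\eps/4 .
\]
We therefore need $\rho\le c\eps/(L\beta)$. The assumption on $n$ makes the term $1/n$ small enough and ensures $L\le n$. The other term of $\rho$ is small enough for $M=\lceil CL^2\beta^2\eps^{-2}\log(n/\delta)\rceil$. The length is $T=M(L+4)$.

(b) Let $e=\|\hat{\mA}_1-\mA\|_{\max}$. Each row of $\mA$ has at most $d+1$ nonzero entries. If a position $(i,j)$ with $A_{ij}\ne0$ is discarded, then some retained position in that row has true value zero. Hence $|(\hat{\mA}_1)_{ij}|\le e$ and $A_{ij}\le2e$. Each row of $\tilde{\mA}-\mA$ therefore has at most $2(d+1)$ nonzero entries, all of modulus at most $2e$, and $\|\tilde{\mA}-\mA\|_\infty\le Cd\rho$.

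If $\rho\le c\eps/d$, then $\|\tilde{\mA}\|_\infty\le1-\kappa/2$, and the identity
\[
\hat{\mV}-\mV=(\mI-\tilde{\mA})^{-1}\big((\tilde{\mA}-\mA)\mV+\hat{\mB}-\mB\big)
\]
gives $\|\hat{\mV}-\mV\|_\infty\le Cd\rho\le\eps/2$. It suffices to take $M=\lceil Cd^2\eps^{-2}\log(n/\delta)\rceil$, and $T=5M$.
\end{proof}

\section{Adaptive policy design without time-scale separation}\label{sec:adaptive}
If $\alpha=1$, there are no quiet rounds to exploit. We now show that random factors alone still allow a near-optimal policy to be learned in logarithmic time.

The idea is to regress future adoption on current choices. This regression is biased, however long the record, because choices are noisy versions of inclinations: part of the weight of an influential agent goes to agents who merely resemble it. We prove that the regression nevertheless points to a set of agents that carries a fixed share of the influence not yet found. Their influence is measured by experiment and fixed in the next regression.

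Take $L=L_\eps$ and use blocks with rounds $0,\dots,L+1$, in which an input is applied only in round $0$. Define
\[
Z=\frac1n\sum_{l=1}^L\vq^\top\vy(1+l)\in[0,L],\qquad \vw=\frac1n\sum_{l=1}^L(\mA^\top)^l\vq .
\]
Then $\vw\ge\bs0$ and $\one^\top\vw\le1/\kappa$. By \eqref{eq:dyn},
\begin{equation}\label{eq:Z}
\E[Z\mid\text{history up to time }1]=\vw^\top\vx(1)+z_0,
\end{equation}
where the constant $z_0$ is the same in every block.

\begin{policy}[Screen and test]\label{pol:screen}
Fix a tolerance $\tau\in(0,1/2)$ and integers $M,H$.

To \emph{test} a set of agents, split it into as few groups of size at most $\beta$ as possible. For each group, run $M$ blocks in which its members receive $u_j(0)=\kappa\chi_j$, with independent fair bits $\chi_j$. Let $\hat b_j$ be the average of $\frac2\kappa(2\chi_j-1)y_j(1)$, projected onto $[\kappa,1]$. Let $\hat w_j$ be the average of $\frac2\kappa(2\chi_j-1)Z$, divided by $\hat b_j$.

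If $n<1/\tau$, test $S=\V$ and go to step 3. Otherwise start from step 1.
\begin{enumerate}
\item Run $M$ blocks without input. Let $\hat{\bs\Gamma}$ be the empirical covariance matrix of $\vy(1)$, and let $\hat{\bs g}$ be the empirical covariance of $\vy(1)$ with $Z$. Set $S=\emptyset$.
\item Repeat $H$ times. Let $\vv$ minimize $\frac12\vv^\top\hat{\bs\Gamma}\vv-\hat{\bs g}^\top\vv$ subject to
\begin{equation}\label{eq:feasible}
\vv\ge\bs0,\qquad \one^\top\vv\le1/\kappa,\qquad |v_j-\hat w_j|\le\tau\quad\forall j\in S .
\end{equation}
Test $S'=\{j\notin S:v_j\ge\tau\}$ and add it to $S$. If \eqref{eq:feasible} is infeasible, take $S'=\emptyset$.
\item Put $\hat\pi_j=\hat b_j(q_j/n+\hat w_j)$ for $j\in S$ and $\hat\pi_j=0$ otherwise. Return a solution of \eqref{eq:QP}.
\end{enumerate}
\end{policy}

We measure the influence not yet found by $W(S)=\sum_{j\notin S}w_j^2$.

\begin{lemma}[Progress of a biased regression]\label{lem:screen}
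Suppose that there are a matrix $\bs\Sigma\succeq\kappa^4\mI$ and a diagonal matrix $\bs N$ with entries in $[0,1/4]$ such that
\begin{equation}\label{eq:good}
\|\hat{\bs\Gamma}-\bs\Sigma-\bs N\|_{\max}\le\tau,\qquad \|\hat{\bs g}-\bs\Sigma\vw\|_\infty\le\tau .
\end{equation}
Suppose also that $|\hat w_j-w_j|\le\tau$ for all $j\in S$. Then the set $S'$ of step 2 satisfies
\[
W(S\cup S')\le\frac{W(S)+C\tau}{1+16\kappa^4}.
\]
\end{lemma}
\begin{proof}
The vector $\vw$ satisfies \eqref{eq:feasible}, so optimality of $\vv$ gives $(\vw-\vv)^\top(\hat{\bs\Gamma}\vv-\hat{\bs g})\ge0$. Both vectors have $\ell_1$ norm at most $1/\kappa$. By \eqref{eq:good},
\[
\kappa^4\|\vw-\vv\|_2^2\le(\vw-\vv)^\top\bs\Sigma(\vw-\vv)\le\sum_jN_{jj}\,v_j(w_j-v_j)+C\tau .
\]
We split the sum in three. For $j\in S$ we have $|w_j-v_j|\le2\tau$, so these terms contribute at most $C\tau$. For $j\notin S\cup S'$ we have $v_j(w_j-v_j)\le\tau w_j$, so these terms also contribute at most $C\tau$. For $j\in S'$ we use $v_j(w_j-v_j)\le w_j^2/4$. Thus
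\[
16\kappa^4\|\vw-\vv\|_2^2\le\sum_{j\in S'}w_j^2+C\tau=W(S)-W(S\cup S')+C\tau .
\]
For $j\notin S\cup S'$ we also have $w_j^2\le(w_j-v_j)^2+2\tau w_j$. Hence $W(S\cup S')\le\|\vw-\vv\|_2^2+C\tau$, and the result follows by combining the two inequalities.
\end{proof}

\begin{theorem}[Learning for every frequency of imitation]\label{thm:adaptive}
Let Assumptions~\ref{ass:basic} and~\ref{ass:noise} hold, with any $\alpha\in[0,1]$ and any row-stochastic $\mP$. For all $\eps,\delta\in(0,1/2)$ and suitable $\tau,M,H$, Policy~\ref{pol:screen} returns an $\eps$-optimal input with probability at least $1-\delta$ after
\[
T\le C\,\frac{\beta^2}{\eps^6}\,\log^4\!\Big(\frac{2\beta}\eps\Big)\log\Big(\frac n\delta\Big)
\]
rounds. The policy does not use the values of the variances.
\end{theorem}
\begin{proof}
Take $\tau=c\eps^2/\beta$, $M=\lceil CL^2\tau^{-2}\log(n/\delta)\rceil$ and $H=\lceil C\log(1/\tau)\rceil$.

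We first verify \eqref{eq:good}. Consider a block without input whose initial state is drawn uniformly from the $M$ initial states realized in step 1. Under this law, let $\bs\Sigma=\Cov(\vx(1))$ and $N_{jj}=\E[x_j(1)(1-x_j(1))]$. The fresh random factors give $\bs\Sigma\succeq\mB\Cov(\bs\eta^{\nc}(0))\mB\succeq\kappa^4\mI$. Conditional independence of the choices gives $\Cov(\vy(1))=\bs\Sigma+\bs N$, and \eqref{eq:Z} gives $\Cov(\vy(1),Z)=\bs\Sigma\vw$. Applying \eqref{eq:azuma} to $y_i(1)$, $y_i(1)y_j(1)$, $Z$ and $y_i(1)Z$ shows that \eqref{eq:good} holds with probability at least $1-\delta/2$.

In a test block, whatever its initial state, \eqref{eq:dyn} and \eqref{eq:Z} give
\[
\E[(2\chi_j-1)y_j(1)]=\tfrac\kappa2b_j,\qquad \E[(2\chi_j-1)Z]=\tfrac\kappa2b_jw_j .
\]
Recall that $b_j\ge\kappa$ and $w_j\le1/\kappa$. By \eqref{eq:azuma}, conditionally on the history before its test, a tested agent satisfies $|\hat b_j-b_j|\le\tau$ and $|\hat w_j-w_j|\le\tau$ except with probability $\delta/(2n)$. No agent is tested twice, so all tests are accurate with probability at least $1-\delta/2$.

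Assume that these events hold. Since $W(\emptyset)\le\kappa^{-2}$, iterating Lemma~\ref{lem:screen} $H$ times gives $W(S)\le C\tau$ for the final set. This is also true when $S=\V$. By \eqref{eq:series},
\[
\bs\pi^\top\vu=\sum_jb_j(q_j/n+w_j)u_j+\tfrac1n\vq^\top\mA^{L+1}\mV\vu .
\]
Every $\vu\in\U$ has $\|\vu\|_1\le\beta$ and $\|\vu\|_2\le\sqrt\beta$. Moreover, either $S=\V$ or $1/n\le\tau$. Therefore
\[
|(\hat{\bs\pi}-\bs\pi)^\top\vu|\le C\tau\beta+\sqrt{\beta W(S)}+\eps/4\le\eps/2,
\]
provided the constant in $\tau$ is small enough. The output is thus $\eps$-optimal.

Finally, each tested set has at most $1/(\kappa\tau)$ agents, and so splits into at most $C\eps^{-2}$ groups. The length is at most $CH\eps^{-2}M(L+2)$, which gives the stated bound.
\end{proof}

\begin{remark}[More general interactions]
The proof uses only that the matrices $\mP(t)$ are i.i.d., row-stochastic and independent of the random factors, and that $\Cov(\bs\eta^{\nc}(t))\succeq\kappa^2\mI$. With $\mA=\mL\,\E[\mP(t)]$ and Assumption~\ref{ass:basic}, Theorem~\ref{thm:adaptive} therefore also covers random pairwise meetings and an additional shock common to all agents, such as the weather.
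\end{remark}

\section{Fundamental limits}\label{sec:limits}
In this section $\kappa\le1/25$, $\bar u_v=1/4$ for all $v$, $\bs Q=\mI$ and $\bs R=r\mI$. The constants in Theorems~\ref{thm:lower} and~\ref{thm:need} and in their proofs are absolute.

All constructions have $\bs\eta^0=\vx(0)=\frac38\one$. Unless stated otherwise, the random factors have density $\phi^2$, where
\[
\phi(\xi)=\sqrt8\cos(4\pi\xi)\quad\text{for }|\xi|\le1/8,\qquad \phi(\xi)=0\quad\text{otherwise}.
\]
Their variance is $(1/3-2/\pi^2)/64>25^{-2}$, and all inclinations stay in $[1/4,3/4]$.

There are two kinds of agents. A \emph{source} has $\lambda_v=0$. Its row of $\mP$ has no effect, and we give it one fixed neighbor other than itself. A \emph{follower} has $\lambda_v=1/2$, and all its neighbors are sources. For $\alpha=1/2$, solving $(\mI-\mA)\mV=\mB$ gives
\begin{equation}\label{eq:centrality}
n\pi_i=\frac23\quad\text{for a follower }i,\qquad n\pi_j=1+\frac13\sum_{i\text{ follower}}P_{ij}\quad\text{for a source }j .
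\end{equation}

\subsection{A lower bound for all adaptive learners}

\begin{theorem}[Lower bound]\label{thm:lower}
There is $c_0>0$ with the following property. Let $2\le d\le n-1$, $1\le\beta\le c_0n$, $0<\eps\le c_0$ and $0\le r\le\eps n/\beta$. For every learner of length
\[
T\le c_0\,\frac{\min\{\beta,d\}^2}{\eps^2}\,\log\frac n\beta,
\]
there is a model satisfying Assumptions~\ref{ass:basic}--\ref{ass:sep}, with at most $d$ neighbors per agent, on which the output fails to be $\eps$-optimal with probability at least $1/2$. This holds even if the learner knows all parameters except $\mP$ and observes which rounds are quiet.
\end{theorem}
\begin{proof}
We hide weakly influential agents behind the fluctuations of strongly influential ones. Throughout, $c_0$ is taken sufficiently small.

\emph{Construction.} Let $\alpha=1/2$ and
\[
k=\min\{\lfloor\beta\rfloor,d-1\},\qquad p=\lfloor\beta/k\rfloor,\qquad K=pk,\qquad \theta=192\eps/k .
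\]
Then $k\ge\min\{\beta,d\}/2$, $\beta/2\le K\le\beta$ and $k\theta\le1/8$. Form $p$ communities of $f=\lfloor n/(2p)\rfloor$ followers each, so that $n/4\le pf\le n/2$. All other agents are sources. Among them, set aside $p$ \emph{leaders} and $K$ disjoint groups of $G=\lfloor n/(4K)\rfloor\ge n/(8\beta)$ further agents. Assign one leader and $k$ groups to each community.

In each group $g$, choose a \emph{hub} $j_g$ uniformly and independently. Every follower places weight $\theta$ on each of the $k$ hubs of its community, and weight $1-k\theta$ on its leader. The mean susceptibility is at least $1/8$, so all the assumptions hold. We bound the probability of success averaged over the hubs.

\emph{A good policy must find the hubs.} Let $\vu^\circ$ give $1/4$ to every leader and every hub, and spend the rest of the budget on other sources. This is feasible, since $(p+K)/4\le\beta\le n/8$. Its per-capita effort is at most $r\beta/(4n)\le\eps/4$. Put $X=\frac4K\sum_g\hat u_{j_g}\in[0,1]$. By \eqref{eq:centrality} and $fK\ge nk/4$,
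\[
J(\hat{\vu})-J(\vu^\circ)\ge\frac{f\theta}{3n}\sum_g\Big(\frac14-\hat u_{j_g}\Big)-\frac\eps4\ge4\eps(1-X)-\frac\eps4 .
\]
This exceeds $\eps$ whenever $X\le1/2$. By Markov's inequality, it suffices to prove $\E[X]\le1/4$.

\emph{Information about one hub.} Fix a group $g$ and condition on the hubs of all other groups. Let $h$ be the leader of the community to which $g$ is assigned, and define
\[
\xi(t)=x_h(t)+a(t),\qquad a(t)=\frac{\theta}{1-k\theta}\,x_{j_g}(t)\in[0,2\theta].
\]
The followers depend on $x_h(t)$ and on the identity of $j_g$ only through $\xi(t)$, and $\xi(0)$ does not depend on $j_g$.

Consider an enlarged record. It contains the learner's random seed, all inputs and choices, the indicators of quiet rounds, the inclinations of all agents other than $h$, and the variables $\xi(t)$. Generate it in time order, drawing the pair $(\xi(t),y_h(t))$ after the other inclinations and choices of time $t$. Only the conditional law of this pair depends on $j_g$. For $t\ge1$, its density on $[0,1]\times\{0,1\}$ is $\varphi_{a(t)}^2$, where
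\[
\varphi_a(\xi,y)=\varphi(\xi-a,y),\qquad
\varphi(x,y)=\phi\big(x-\tfrac38-u_h(t-1)\big)\sqrt{x^y(1-x)^{1-y}} .
\]
Here $\varphi$ is zero for $x\notin[1/4,3/4]$, and it is Lipschitz in $x$ with an absolute constant. Hence $|\varphi_a-\varphi|\le\iota$ for all $a\in[0,2\theta]$, where $\iota=C\theta$.

Define the reference density $\varrho=(\varphi+\iota)^2/\Xi^2$, where $\Xi=\|\varphi+\iota\|_2\in[1,1+\sqrt2\,\iota]$ and norms are taken in $L^2([0,1]\times\{0,1\})$. Then $\varphi_a\le\Xi\sqrt\varrho$, and
\[
\|\varphi_a-\sqrt\varrho\|_2\le\|\varphi_a-\varphi-\iota\|_2+(\Xi-1)\le3\sqrt2\,\iota .
\]
Consequently,
\[
D(\varphi_a^2\|\varrho)\le\int\frac{(\varphi_a^2-\varrho)^2}{\varrho}\le(1+\Xi)^2\,\|\varphi_a-\sqrt\varrho\|_2^2\le C\theta^2 .
\]
Let $\PP$ be the joint law of $j_g$ and the record. Let $\PP'$ be the law obtained by drawing each pair from $\varrho$ and leaving all other steps unchanged. This is well defined, since $\xi(t)\in[0,1]$ keeps the followers' inclinations in $[0,1]$. Under $\PP'$, the hub $j_g$ is uniform and independent of the record. By the chain rule, $D(\PP\|\PP')\le CT\theta^2$.

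\emph{Conclusion.} Call a group \emph{heavy} if $\hat{\vu}$ spends more than $16$ on it. At most $\beta/16\le K/8$ groups are heavy. Let $X_g=4\hat u_{j_g}$ if $g$ is not heavy, and $X_g=0$ otherwise. Then $X\le\frac18+\frac1K\sum_gX_g$ and $\E_{\PP'}[X_g]\le64/G$.

Put $\zeta=\log(G/64)\ge\frac12\log(n/\beta)$. Since $X_g\in[0,1]$, we have $e^{\zeta X_g}\le1+e^\zeta X_g$. Applying \eqref{eq:DV} to $\zeta X_g$ gives
\[
\E_{\PP}[X_g]\le\frac{CT\theta^2+\log2}{\zeta}\le Cc_0+\frac{2\log2}{\log(1/c_0)}\le\frac18 .
\]
Averaging over the other hubs and over $g$ yields $\E[X]\le1/4$.
\end{proof}

\begin{corollary}[Minimax number of rounds]\label{cor:minimax}
In the setting of Theorem~\ref{thm:lower}, let $m=\min\{\beta,d\}$, and suppose also that $\beta\le n^{0.99}$ and $n\ge Cm\eps^{-1}\log(2/\eps)$. Let $T^\star$ be the smallest length of a learner that is $\eps$-optimal with probability at least $2/3$ on all models satisfying Assumptions~\ref{ass:basic}--\ref{ass:sep} with at most $d$ neighbors per agent. Then
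\[
c\,\frac{m^2\log n}{\eps^2}\le T^\star\le C\,\frac{m^2\log n}{\eps^2}\,\log^3\!\Big(\frac2\eps\Big).
\]
If $d\le\beta$, the factor $\log^3(2/\eps)$ can be removed.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:main}, for $\delta=1/3$, with Theorem~\ref{thm:lower} and $\log(n/\beta)\ge0.01\log n$.
\end{proof}

\subsection{Impact of random factors and time-scale separation}
The last result shows that the logarithmic dependence on $n$ comes from the two sources of randomness in \eqref{eq:dyn}. In particular, no method whose guarantee also covers noiseless populations can achieve it.

\begin{theorem}[Both ingredients are needed]\label{thm:need}
There is $c_1>0$ such that the following hold.
\begin{itemize}
\item[(a)] Let $0\le r\le1$ and $1\le T\le c_1\sqrt n/\beta$. Every learner of length $T$ fails to be $\frac1{100}$-optimal, with probability at least $1/2$, on some model with $\bs\eta^{\nc}=\bs0$ and one neighbor per agent that satisfies Assumptions~\ref{ass:basic} and~\ref{ass:sep}.
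\item[(b)] Let $1\le T\le c_1n/\beta$. Every learner of length $T$ fails to return a $\frac1{20}$-predictor, with probability at least $3/8$, on some model with $\alpha=1$ that meets all the other conditions of Assumptions~\ref{ass:basic}--\ref{ass:sep}.
\end{itemize}
\end{theorem}
\begin{proof}
In both parts we start from $f=\lfloor n/2\rfloor$ followers and $n-f$ sources. For small $c_1$, the hypotheses force $n/\beta$ to be large.

(a) Let $\alpha=1/2$, and reveal the quiet rounds to the learner. Under $\PP_j$, every follower has the source $j$ as its only neighbor. Under the reference law $\PP_0$, the followers see the constant $3/8$ in place of $x_j(t)$.

For a given history of inputs and quiet rounds, the sources have the same inclinations under both laws. Those of each follower differ by some $\Delta(t)\ge0$, where
\[
\Delta(0)=\Delta(1)=0,\qquad \Delta(t+1)\le\tfrac12\Delta(t)+\tfrac12u_j(t-1).
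\]
Thus $\sum_{t'\le t}\Delta(t')\le\sum_{t'<t}u_j(t')$. Stop the record as soon as the learner selects an input that brings the total given to $j$ above $\omega=1/(7\sqrt n)$. All inclinations lie in $[3/8,5/8]$, where Bernoulli laws whose means differ by $\Delta$ have divergence at most $5\Delta^2$. By the chain rule, the laws of the stopped record have divergence at most $5n\omega^2\le1/8$.

Let $\mathcal E_j$ be the event that the record is stopped or that $\hat u_j>1/8$. It is determined by the stopped record, so Pinsker's inequality gives $\PP_j(\mathcal E_j)\le\PP_0(\mathcal E_j)+1/4$. By the budget constraint, at most $T\beta/\omega+8\beta\le15c_1n$ of the events $\mathcal E_j$ occur together. Hence some source $j$ has $\PP_0(\mathcal E_j)\le30c_1\le1/4$, and then $\PP_j(\hat u_j\le1/8)\ge1/2$. On this event, \eqref{eq:centrality} gives
\[
n\big(J(\hat{\vu})-J(\bs e_j/4)\big)\ge\frac f{24}-\beta-\frac1{16}>\frac n{100}.
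\]

(b) Under $\PP_0$, every follower weighs all sources equally. The model $\PP_j$ differs only in that the follower $j$ has $\lambda_j=0$. Then $V_{jj}$ equals $1/2$ under $\PP_0$ and $1$ under $\PP_j$. The effects of $\vu=\bs e_j/4$ on agent $j$ differ by $1/8$, so no matrix is a $\frac1{20}$-predictor for both models.

Reveal the inclinations of the $n-f$ original sources, and let $\bar x(t)$ be their average. Since $\alpha=1$, the inclination $x_j(t+1)$ affects nothing except $y_j(t+1)$. Given the earlier record and the other observations at time $t+1$, this choice is therefore Bernoulli with mean
\[
\lambda_j\bar x(t)+(1-\lambda_j)\big(\tfrac38+u_j(t)\big)\in[\tfrac14,\tfrac34].
\]
All other conditional laws agree in the two models. By the chain rule,
\[
D(\PP_0\|\PP_j)\le C\sum_{t<T}\E_0\big[(\bar x(t)-\tfrac38)^2+u_j(t)^2\big].
\]
Independence of the random factors and the budget constraint give $\E_0[(\bar x(t)-\frac38)^2]\le C(1/n+\beta^2/n^2)\le C\beta/n$. Also, $\sum_ju_j(t)^2\le\beta$. Averaging over the followers, we find $j$ with $D(\PP_0\|\PP_j)\le CT\beta/n\le1/8$. By Pinsker's inequality, the probabilities of success under $\PP_0$ and $\PP_j$ sum to at most $5/4$. One of them is therefore at most $5/8$.
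\end{proof}

\section{Concluding remarks}\label{sec:end}
Under Assumptions~\ref{ass:basic} and~\ref{ass:noise}, and for a diagonal acceptance weight, the long-run performance of the model-based policy of \cite{source} can be approached from binary choices alone. For fixed budget and accuracy, this takes a number of rounds logarithmic in the population. With Assumption~\ref{ass:sep}, and in the range of Corollary~\ref{cor:minimax}, the number of rounds needed is of order $\min\{\beta,d\}^2\eps^{-2}\log n$, up to a power of $\log(2/\eps)$. The random factors that keep inclinations from converging are also what makes this speed possible.

Several gaps remain. The sentinel estimator has a bias bound of order $1/n$, which is why Theorem~\ref{thm:main} requires a large population relative to the accuracy. We do not know whether its factor $\log^3(2/\eps)$, or the exponent $6$ in Theorem~\ref{thm:adaptive}, can be reduced. Our constants are large powers of $1/\kappa$, so the results describe scaling and do not establish good performance in small populations. Non-diagonal acceptance weights, and the best cost that can be achieved during learning, are left for future work.

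\end{document}
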